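# A Short Proof of the Optimal One-Round Guarantee in Submodular Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many multi-agent systems each agent has time to decide only once, and the outcome depends on the utility functions that the agents are given. Konda, Chandan, Grimsman and Marden studied this problem for resource allocation games whose welfare rules are spanned by finitely many submodular rules. They showed that a linear program gives the best efficiency that utility design can guarantee after one round of best responses from the empty allocation. We give a short, self-contained proof of this theorem, including in the program a boundary constraint that the original statement omits but its proof uses. The key step is an operation that copies a game and adds indifferent agents. It reproduces the constraints of the program directly, so no duality is needed. We also obtain the optimal guarantee $1-C/2$ for submodular rules of curvature at most $C$ from a single explicit formula.

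## I. Introduction

Multi-agent problems such as sensor coverage and task assignment ask a group of agents to share resources so as to maximize a global objective. The greedy algorithm is a fast way to do this: the agents decide in sequence, and each maximizes its own contribution to the objective. For monotone submodular objectives of curvature $C$, it secures a fraction $1/(1+C)$ of the optimum [3].

The game-theoretic approach lets a designer replace these contributions with other local utility functions [4]. Konda, Chandan, Grimsman and Marden [1] determined how much this freedom is worth when every agent moves once. Their main theorem expresses the optimal guarantee for submodular welfare rules through a linear program.

Their proof starts from a larger program, with $4^n$ resource types per welfare rule for $n$ agents. It passes to the dual, which has one multiplier per agent, and uses a compactness argument to make the multipliers equal as $n\to\infty$. A further induction, which tracks the binding constraints, shows that the optimal utility rule is non-increasing. We know of no other proof, and the sequel [2] quotes its optimal one-round guarantee from [1]. All our references to [1] are to the arXiv text.

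In this paper we replace that route with a direct one. The results are the following.

- We prove the main theorem of [1], stated here as Theorem 1, for any finite basis of submodular welfare rules. This includes attainment of the optimum and optimality of the linear design built from non-increasing solutions. The proof consists of a summation, a scalar recursion and a copying operation, and it invokes no outside result. Remark 1 explains a necessary correction to the printed range of constraints.
- We prove the guarantee $1-C/2$ of [1] for submodular rules of curvature at most $C$, stated here as Theorem 2. It is enough to add a suitable constant to the marginal contribution at each resource.

Several ingredients come from earlier work. The summation is a smoothness argument in the sense of Roughgarden [5]. The recursion appears in [1], as does the idea that an increase in the utility rule would perpetuate itself. We shorten that argument by following the slack in the constraints. Unrolling our copying operation gives layered instances of the kind used for online $b$-matching [6] and greedy load balancing [7]. The closest are those of Bilò and Vinci [8, Sec. 5.2], which have the same layer sizes and give lower bounds for cost minimization.

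Optimal ratios are also known for divisible items with concave returns [9] and for online problems with congestion costs [10]. The design in Theorem 2 gives extra weight to the linear part of the objective, an idea used in [11]. Our main contribution is the observation that the worst margin of the layered games itself satisfies the constraints of the program in [1]. This settles the upper bound for all utility designs at once.

## II. Model

A *resource allocation game* has a finite resource set $\mathcal R$ and agents $1,\dots,n$. Agent $i$ has an action set $\mathcal A_i\subseteq 2^{\mathcal R}$. For a joint action $a\in\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, let $|a|_r$ count the agents $i$ with $r\in a_i$. Each resource carries a non-negative *welfare rule* $w_r$, with $w_r(0)=0$, and a non-negative *utility rule* $u_r$. The welfare and the utilities are

$$
\mathrm W(a)=\sum_{r\in\mathcal R}w_r(|a|_r),\qquad \mathrm U_i(a)=\sum_{r\in a_i}u_r(|a|_r).
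$$

The designer knows only a set $\mathcal W$ of possible welfare rules. A *utility design* $\mathcal U$ assigns a utility rule to each of them. We write $\mathcal G_{\mathcal W,\mathcal U}$ for the set of games, with any number of agents and positive optimal welfare, in which $w_r\in\mathcal W$ and $u_r=\mathcal U(w_r)$ for all $r$.

In a *one-round walk*, all agents start at the null action $\varnothing$. Agents $1,\dots,n$ then move in order, each choosing an action of maximum utility given the choices already made. Ties are broken arbitrarily, and $\mathrm{sol}(1)$ denotes the set of possible outcomes. The quantity of interest is

$$
\mathrm{Eff}^*(\mathcal W;1)=\sup_{\mathcal U}\ \inf_{G\in\mathcal G_{\mathcal W,\mathcal U}}\ \frac{\min_{a\in \mathrm{sol}(1)}\mathrm W(a)}{\max_{b\in\mathcal A}\mathrm W(b)} .
$$

Because utilities are non-negative, our constructions remain valid if $\varnothing$ is added to every action set.

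## III. One Round Guarantees

We first describe the welfare rules to which the results apply.

**Definition 1 (Basis).** The set $\mathcal W$ is *spanned* by $w^1,\dots,w^m$ if it consists of all sums $\sum_\ell\alpha^\ell w^\ell$ with $\alpha^\ell\ge0$. Basis rules are scaled so that $w^\ell(1)=1$. If a rule has several such representations, we fix any one of them.

**Definition 2 (Submodularity).** A welfare rule $w$ is *submodular* if its increments $\Delta w(j)=w(j)-w(j-1)$, $j\ge1$, are non-negative and non-increasing.

For a submodular rule $w$ with $w(1)=1$, the program $\mathrm P(w)$ minimizes $\beta$ over all pairs $(u,\beta)$ with $u\ge0$, $u(1)=1$ and

$$
\beta w(y)\ \ge\ \sum_{j=1}^{y}u(j)-z\,u(y+1)+w(z)\qquad\text{for all integers } y,z\ge0. \tag{1}
$$

**Theorem 1** ([1, Theorem 1]). *Let $\mathcal W$ be spanned by submodular rules $w^1,\dots,w^m$. Each program $\mathrm P(w^\ell)$ has an optimal solution $(u^\ell,\beta^\ell)$ with $u^\ell$ non-increasing, and*

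$$
\mathrm{Eff}^*(\mathcal W;1)=\min_{1\le \ell\le m}\frac1{\beta^\ell}.
$$

*For any choice of such solutions, this guarantee is attained by the linear design*

$$
\mathcal U\Big(\sum_{\ell=1}^m\alpha^\ell w^\ell\Big)=\sum_{\ell=1}^m\alpha^\ell u^\ell. \tag{2}
$$

The supremum in $\mathrm{Eff}^*$ ranges over all designs, whether or not they are linear, monotone or normalized.

An optimal solution of $\mathrm P(w)$ can be described explicitly. For real $t$, let

$$
\phi(t)=\sup_{z\in\{1,2,\dots\}}\frac{w(z)-t}{z}.
$$

The function $\phi$ is non-increasing. Since $0\le w(z)\le z$ and $w(1)=1$, it is finite and $\phi(0)=1$. Letting $z\to\infty$ shows that $\phi\ge0$. Given $\beta$, set $d(0)=0$ and, for $y\ge0$,

$$
u_\beta(y+1)=\phi(d(y)),\qquad d(y+1)=d(y)+\beta\,\Delta w(y+1)-\phi(d(y)). \tag{3}
$$

Call $\beta$ *admissible* if $d(y)\ge0$ for all $y$. We show in the Appendix that the value of $\mathrm P(w)$ is the least admissible $\beta$, and that the corresponding $u_\beta$ is a non-increasing optimal rule. This is the solution selected in the proof in [1].

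**Remark 1.** The program printed in [1] lists only the constraints with $y,z\ge1$. Those with $y=0$ hold automatically, but those with $z=0$ are needed. Without them, $(u_\beta,\beta)$ would be feasible for every $\beta$, including $\beta=0$. In [1] they are dropped on the assumption that $u$ is non-increasing, and they are used again later in the proof. One may instead keep $y,z\ge1$ and require $u$ to be non-increasing. Then $u(y+1)\le1$, so the constraint for $z=1$ implies the one for $z=0$, and by Theorem 1 the value is the same.

The optimal guarantee has a closed form when the welfare rules are grouped by curvature.

**Definition 3 (Curvature).** The *curvature* of a submodular rule $w$ with $w(1)>0$ is $1-\lim_{j\to\infty}\Delta w(j)/w(1)$.

**Theorem 2** (cf. [1, Theorem 2]). *Let $\mathcal W$ be the set of all submodular rules with $w(1)>0$ and curvature at most $C\in[0,1]$. Then $\mathrm{Eff}^*(\mathcal W;1)=1-C/2$, and this guarantee is attained by*

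$$
\mathcal U(w)(j)=\frac{\Delta w(j)+(1-C)\,w(1)}{2-C}. \tag{4}
$$

The design (4) is optimal for the class as a whole. For a particular welfare rule, the recursion (3) may do better.

## IV. Illustrative Example

Suppose that each location in a sensor network benefits from at most $k$ sensors, so that $w(j)=\min\{j,k\}$. Then $\phi(t)=1-t/k$ for $0\le t\le k$. Put $B=1+1/k$ and $\beta_0=B^k/(B^k-1)$. For $1\le\beta\le\beta_0$, the recursion (3) gives

$$
d(y)=k(\beta-1)(B^y-1)\in[0,k],\qquad 0\le y\le k.
$$

If $\beta=\beta_0$, then $d(y)=k$ for all $y\ge k$, so $\beta_0$ is admissible. If $\beta<\beta_0$, then $d(k)<k$ and hence $d(k+1)<d(k)$, which Lemma 2 below excludes for admissible $\beta$. The optimal guarantee is therefore

$$
1/\beta_0=1-(1+1/k)^{-k}.
$$

This agrees with the value computed in [1], and with the optimal deterministic ratio for online matching with capacities $k$ [6].

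## V. Conclusion

For submodular welfare rules, one scalar recursion governs both sides of the one-round design problem. When it stays non-negative, it produces a utility rule with guarantee $1/\beta$. When it does not, repeated copying produces a game on which every design falls short of $1/\beta$. That game has identical resources and only two single-resource actions per agent. It would be interesting to know whether a similar argument determines the optimal guarantee of a given welfare rule after several rounds.

## Appendix

The proofs are arranged as follows.

- (A) A non-increasing solution of (1) gives an efficiency guarantee.
- (B) The recursion (3) solves (1) whenever a solution exists.
- (C) An efficiency guarantee gives a solution of (1).
- (D) These three facts are combined to prove Theorem 1.
- (E) Theorem 2 is derived from (A) and a two-agent game.

*Notation.* In (B) and (C), $w$ is a fixed submodular rule with $w(1)=1$, and $\phi$, $d$ and $u_\beta$ are as in Section III.

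### A. From the Program to a Guarantee

**Lemma 1.** *Consider a game in which every $u_r$ is non-increasing and every pair $(w_r,u_r)$ satisfies (1) with the same $\beta$. Then $\beta\,\mathrm W(a)\ge \mathrm W(b)$ for all $a\in\mathrm{sol}(1)$ and $b\in\mathcal A$.*

*Proof.* Let $y_r=|a|_r$ and $z_r=|b|_r$. Let $y_r^i\le y_r$ count the agents before $i$ that use $r$ in $a$. Then

$$
\sum_r\sum_{j=1}^{y_r}u_r(j)=\sum_i\sum_{r\in a_i}u_r(y_r^i+1)\ \ge\ \sum_i\sum_{r\in b_i}u_r(y_r^i+1)\ \ge\ \sum_r z_r\,u_r(y_r+1).
$$

The first inequality holds because $a_i$ is a best response, and the second because $u_r$ is non-increasing. Summing (1) over the resources, with $(y,z)=(y_r,z_r)$, gives the claim. ∎

### B. Solving the Program by Recursion

**Lemma 2.** *For real $\beta$, the following are equivalent.*

*(i) Some pair $(u,\beta)$ is feasible for $\mathrm P(w)$.*

*(ii) Some non-negative real sequence $s$ satisfies $s(0)=0$ and*

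$$
s(y+1)\le s(y)+\beta\,\Delta w(y+1)-\phi(s(y))\qquad\text{for all }y\ge0. \tag{5}
$$

*(iii) The number $\beta$ is admissible.*

*When they hold, $\beta\ge1$, the pair $(u_\beta,\beta)$ is feasible, $d$ is non-decreasing and $u_\beta$ is non-increasing.*

*Proof.* For a rule $u$, define the slack $s(y)=\beta w(y)-\sum_{j\le y}u(j)$. The constraints (1) with $z=0$ and with $z\ge1$ say, respectively, that

$$
s(y)\ge0\qquad\text{and}\qquad u(y+1)\ge\phi(s(y)). \tag{6}
$$

Since $s(y+1)=s(y)+\beta\Delta w(y+1)-u(y+1)$, (i) implies (ii). The map $t\mapsto t-\phi(t)$ is increasing, so any sequence as in (ii) satisfies $s(y)\le d(y)$ by induction. Thus (ii) implies (iii). Finally, $u_\beta$ is non-negative, has $u_\beta(1)=1$, and has slack $d$. Under (iii) it satisfies (6), which gives (i).

Now let $\beta$ be admissible. Then $\beta-1=d(1)\ge0$. Put

$$
\delta(y)=d(y+1)-d(y)=\beta\,\Delta w(y+1)-\phi(d(y)).
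$$

If $\delta(y)<0$, then $\phi(d(y+1))\ge\phi(d(y))$, and submodularity gives $\delta(y+1)\le\delta(y)<0$. Repeating this step forces $d\to-\infty$, contrary to admissibility. So $d$ is non-decreasing, and $u_\beta(y+1)=\phi(d(y))$ is non-increasing. ∎

### C. From a Guarantee to the Program

**Lemma 3.** *If $E=\mathrm{Eff}^*(\{w\};1)$ is positive, then $\beta=1/E$ is admissible.*

*Proof.* Consider games in which every resource has the rule $w$ and every agent $i$ has two actions $a_i$ and $b_i$, each a single resource. Call such a game *tied* if, for every $i$, these two resources are used equally often by $a_1,\dots,a_{i-1}$. In a tied game each agent is indifferent when its turn comes, so $a\in\mathrm{sol}(1)$ under every design. Hence $\beta\,\mathrm W(a)\ge\mathrm W(b)$. We also allow tied games with no agents, for which this inequality is trivial.

A *$y$-marking* of a tied game is a non-empty set $M$ of resources with $|a|_r=y$ and $|b|_r=0$ for all $r\in M$. Its *margin* is

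$$
t=\frac{\beta\,\mathrm W(a)-\mathrm W(b)}{|M|}\ \ge\ 0.
$$

Let $s(y)$ be the infimum of the margins of all $y$-markings of tied games. The game with one resource and no agents shows that $s(0)=0$. We verify (5).

Take a tied game with a $y$-marking $M$ of margin $t$, and an integer $z\ge1$. Form $z+1$ disjoint copies of the game, played one after another, and write $r_0,\dots,r_z$ for the copies of a resource $r$. Then, for each $r\in M$ and $1\le j\le z$, append one agent with $a$-action $\{r_j\}$ and $b$-action $\{r_0\}$.

When this agent moves, $r_j$ and $r_0$ each have exactly $y$ users, so the new game is tied. The $z|M|$ resources $r_j$, with $r\in M$ and $j\ge1$, form a $(y+1)$-marking. The new joint actions $a'$ and $b'$ satisfy

$$
\begin{aligned}
\mathrm W(a')&=(z+1)\,\mathrm W(a)+z|M|\,\Delta w(y+1),\\
\mathrm W(b')&=(z+1)\,\mathrm W(b)+|M|\,w(z).
\end{aligned}
$$

In particular, markings exist for every $y$, so $s$ is finite. Computing the new margin gives

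$$
s(y+1)\ \le\ t+\beta\,\Delta w(y+1)-\frac{w(z)-t}{z}.
$$

Let $t$ tend to $s(y)$ and then take the infimum over $z$. The result is (5), so $\beta$ is admissible by Lemma 2. ∎

### D. Proof of Theorem 1

Fix $\ell$, and let $w=w^\ell$ and $E=\mathrm{Eff}^*(\{w\};1)$. If $\beta$ is admissible, then $u_\beta$ is feasible and non-increasing by Lemma 2, so $E\ge1/\beta$ by Lemma 1. The pair $(\Delta w,2)$ is feasible, because

$$
w(z)\le w(y+z)\le w(y)+z\,\Delta w(y+1).
$$

Hence $2$ is admissible and $E>0$. By Lemma 3, $1/E$ is admissible, and it is therefore the least admissible number. Lemma 2 now shows that $\mathrm P(w^\ell)$ has minimum $\beta^\ell=1/E$, attained by a non-increasing rule.

Put $\beta=\max_\ell\beta^\ell$. Every $w^\ell$ belongs to $\mathcal W$, so $\mathrm{Eff}^*(\mathcal W;1)\le1/\beta$. Conversely, take any non-increasing optimal rules $u^\ell$. Each pair $(w^\ell,u^\ell)$ satisfies (1) with this $\beta$. Both (1) and monotonicity are preserved by non-negative combinations of the pairs. Lemma 1 therefore applies to every game under the design (2), and gives the guarantee $1/\beta$. ∎

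### E. Proof of Theorem 2

Let $c=1-C$ and $w\in\mathcal W$. The rule $u$ in (4) is non-negative and non-increasing. We check (1) with $\beta=2/(1+c)$, and by homogeneity we may assume that $w(1)=1$. Submodularity gives $w(z)\le z$ and $w(z)\le w(y)+(z-y)\Delta w(y+1)$. The curvature bound gives $\Delta w(y+1)\ge c$. So $1+c$ times the right side of (1) equals

$$
\begin{aligned}
&w(y)+cy+\big(w(z)-z\,\Delta w(y+1)\big)+c\,\big(w(z)-z\big)\\
&\qquad\le\ 2w(y)+y\,\big(c-\Delta w(y+1)\big)\ \le\ 2w(y).
\end{aligned}
$$

By Lemma 1, the design (4) guarantees $(1+c)/2=1-C/2$.

For the upper bound, take two resources $r$ and $r'$ with the rule $w(j)=1+c(j-1)$ for $j\ge1$, which has curvature $C$. Agent 1 chooses between $\{r\}$ and $\{r'\}$, and agent 2 has only the action $\{r\}$. Under any design, the walk can end with both agents on $r$. This outcome has welfare $1+c$, while the optimum is $2$. ∎
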